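# PATHWISE FUSION BY A SINGLE EXCHANGE

Claude

*Autonomous unpublished manuscript*

We give a short proof that neighboring parameters of the fused lasso signal approximator, once equal, remain equal as the fusion penalty grows. This is the central assertion of the main theorem of Friedman, Hastie, Höfling and Tibshirani (2007). The proof takes the solutions at two penalty values and moves them toward each other on one interval. It uses only strict convexity of the loss, with no subgradients, duality or tracking of the solution path. The theorem also asserts that fusions occur two at a time. That assertion is false under its printed hypothesis, and we prove it for the generic data that the original argument assumes.

*Key words and phrases.* Fused lasso, total variation denoising, solution path, exchange argument.

**1. Introduction.** This paper concerns the solution path of the one-dimensional fused lasso signal approximator (FLSA). Given data $y_1,\ldots,y_n$ and penalties $\lambda_1,\lambda_2\ge 0$, the FLSA minimizes

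$$
\tfrac12\sum_{i=1}^n (y_i-\beta_i)^2+\lambda_1\sum_{i=1}^n|\beta_i|+\lambda_2\sum_{i=1}^{n-1}|\beta_{i+1}-\beta_i|. \tag{1}
$$

For $\lambda_1=0$ this is discrete total variation denoising [Rudin, Osher and Fatemi (1992)].

Friedman et al. (2007) compute the solution by fixing $\lambda_1$, raising $\lambda_2$ in small steps, and merging neighbors that have become equal, or *fused*. Their main theorem (Proposition 2 there) supports this strategy with two assertions:

(A1′) For data in general position and small enough steps, only two neighbors fuse at a time.

(A2′) Neighbors that are fused at some $\lambda_2$ are fused at every larger $\lambda_2$.

Their proof of (A2′) differences the subgradient equations, inverts a tridiagonal matrix, and follows the solution from one fusion to the next. Later treatments use the dual problem [Tibshirani and Taylor (2011)], a case analysis along the path [Cristoferi (2016)], or the taut string [Cristoferi, Ferreira, Fonseca and Iglesias (2025)].

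Our proof compares two solutions directly. Suppose the more heavily penalized one has a jump that the other lacks. We move the two toward each other on an interval that begins at this jump. The total loss falls, and the penalty saved at the jump pays for whatever happens at the other end of the interval. So the two solutions cannot both have been optimal.

Perturbing two minimizers and adding their objectives is a familiar way to prove comparison principles; see Topkis (1978) and, for total variation, Chambolle and Darbon (2009) and Ghoshal and Chatterjee (2026). Shifting a solution on an interval is also standard [Dümbgen and Kovac (2009)]. The step that we have not seen elsewhere is to anchor the interval at a jump, which lets the comparison work between different penalty weights.

Section 2 sets up the problem and shows why the wording of (A1′) must be corrected. Section 3 contains the proofs, and Section 4 compares them with earlier ones.

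**2. Groups and fusions.** Fix $\lambda_1\ge0$, write $\lambda$ for $\lambda_2$, and express (1) as

$$
f_\lambda(\beta)=\sum_{i=1}^n \ell_i(\beta_i)+\lambda\sum_{i=1}^{n-1}|\beta_{i+1}-\beta_i|, \tag{2}
$$

where $\ell_i(x)=\frac12(y_i-x)^2+\lambda_1|x|$. Each $\ell_i$ is strictly convex and tends to infinity with $|x|$, so $f_\lambda$ has a unique minimizer $\hat\beta(\lambda)$. A *group* at $\lambda$ is a maximal interval of indices on which $\hat\beta(\lambda)$ is constant. The neighbors in (A1′) are groups, since the algorithm replaces a merged run by a single point.

The printed statement of (A1′) defines general position to mean that consecutive observations differ. Its proof, however, assumes that the data have a random noise component, and considers only nonzero parameters. Both restrictions matter.

2.1. *Example* 1. Let $y=(1+\lambda_1,\,2+\lambda_1,\,3+\lambda_1)$. For $\lambda<1$ the gradient of $f_\lambda$ vanishes at

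$$
(1+\lambda,\ 2,\ 3-\lambda),
$$

so this is the solution. Letting $\lambda\uparrow1$ shows that $(2,2,2)$ minimizes $f_1$. Being constant, it also minimizes $f_\lambda$ for $\lambda>1$. Thus three groups fuse at once, however small the step, although the $y_i$ are distinct. Read literally, (A1′) is false.

2.2. *Example* 2. Let $\lambda_1=3$, $|y_1|<1$, $4<y_2<6$ and $|y_3|<1$. Then

$$
\hat\beta(\lambda)=\bigl(0,\ (y_2-3-2\lambda)_+,\ 0\bigr).
$$

On reaching zero, the middle parameter joins both of its neighbors. This happens for an open set of data, so random noise does not exclude it. We show below that it is the only such exception.

**3. The exchange argument.** Here are precise versions of the two assertions. The second contains (A2′) in full, with no condition on $y$ and with fusions at zero included.

PROPOSITION 1. *For the FLSA with any fixed $\lambda_1\ge0$:*

(A1\*) *There is a finite union $H$ of affine hyperplanes in $\mathbb R^n$ with the following property. If $y\notin H$ and $\delta>0$ is small enough, then in any step from $\lambda$ to $\lambda+\delta$ at most one pair of adjacent groups fuses, except that a group between two zero groups may join both to form a single zero group.*

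(A2\*) *Let $y$ be arbitrary, $0\le\lambda\le\mu$, $a=\hat\beta(\lambda)$ and $b=\hat\beta(\mu)$. If $b_j<b_{j+1}$, then*

$$
a_j\le b_j<b_{j+1}\le a_{j+1}. \tag{3}
$$

*If $b_j>b_{j+1}$, then (3) holds with all inequalities reversed. In particular, $a_j=a_{j+1}$ implies $b_j=b_{j+1}$.*

If $y$ has a density, then $y\notin H$ with probability one.

PROOF OF (A2\*). Suppose that $b_j<b_{j+1}$ but $a_{j+1}<b_{j+1}$. Let $I=\{j+1,\ldots,k\}$ be the longest interval starting at $j+1$ on which $a_i<b_i$. Choose $\varepsilon>0$ smaller than each $b_i-a_i$, $i\in I$, and smaller than the size of each nonzero jump of $a$ or $b$. Now *raise $a$ and lower $b$ by $\varepsilon$ on $I$*, and consider the change in $f_\lambda(a)+f_\mu(b)$.

The loss strictly decreases, because strict convexity gives

$$
\ell_i(a_i+\varepsilon)+\ell_i(b_i-\varepsilon)<\ell_i(a_i)+\ell_i(b_i),\qquad i\in I.
$$

In the penalties, only the differences at the two ends of $I$ change, each by at most $\varepsilon$.

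- *Left end.* The jump of $b$ shrinks by $\varepsilon$. So the penalty changes by at most $(\lambda-\mu)\varepsilon$.

- *Right end.* If $k=n$, nothing changes. Otherwise $a_k<b_k$ and $a_{k+1}\ge b_{k+1}$, which forces $a_k<a_{k+1}$ or $b_k>b_{k+1}$. Hence one of these two jumps shrinks by $\varepsilon$. In every case the penalty changes by at most $(\mu-\lambda)\varepsilon$.

The two bounds add to zero, so $f_\lambda(a)+f_\mu(b)$ strictly decreases. This contradicts the optimality of $a$ and $b$. Therefore $b_{j+1}\le a_{j+1}$.

The problem keeps its form if we negate the data or reverse the order of the indices. Doing both gives $a_j\le b_j$, and negation alone gives the case $b_j>b_{j+1}$. □

PROOF OF (A1\*). The idea is that each fusion imposes a linear equation on $y$ and $\lambda$, and generic data cannot satisfy two of these equations at the same $\lambda$.

Write $\bar y_A$ for the mean of $y$ over an interval $A$. Consider the linear forms $L(y)=\bar y_A$ and $L(y)=\bar y_A-\bar y_B$, where $B$ is an interval immediately to the right of $A$. No two of these forms are proportional. Consider also the finitely many equations

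$$
L(y)=q\tau+r\lambda_1, \tag{4}
$$

where $q=m/u-m'/u'$, with $m,m',r\in\{-2,\ldots,2\}$ and $u,u'\in\{1,\ldots,n\}$. Suppose that two of them, with different forms $L$ and $L'$, hold at the same $\tau$. If $q=0$, then $L(y)=r\lambda_1$. Otherwise $q'L(y)-qL'(y)=(q'r-qr')\lambda_1$. Either equation defines an affine hyperplane. Let $H$ be the union of these hyperplanes, and take $y\notin H$. Then at each $\tau$, at most one form satisfies an equation (4).

The path $\hat\beta(\lambda)$ is continuous. Indeed, it is bounded because $f_\lambda(\hat\beta(\lambda))\le f_\lambda(0)=\frac12\|y\|^2$, and any limit point as $\lambda\to\tau$ is the unique minimizer of $f_\tau$. By (A2\*), there is therefore a *fusion time* $\tau_j\in[0,\infty]$ such that $\hat\beta_j(\lambda)=\hat\beta_{j+1}(\lambda)$ exactly when $\lambda\ge\tau_j$. The groups change only at these times.

Let $A$ be a group at $\lambda$ with nonzero value $c_A(\lambda)$. Differentiating (2) with respect to this common value gives

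$$
\bar y_A-c_A(\lambda)=\frac{m}{|A|}\,\lambda\pm\lambda_1\qquad\text{for some } m\in\{-2,\ldots,2\}. \tag{5}
$$

Fix a fusion time $\tau\in(0,\infty)$, and call $A$ *active* if it is a nonzero group along some sequence $\lambda\to\tau$. Along a subsequence, $m$ and the sign are constant. So an active $A$ satisfies (5) at $\lambda=\tau$.

Suppose that adjacent groups $A$ and $B$ fuse at $\tau$. Their values differ just before $\tau$, so at least one is active. If both are, subtracting their equations (5) gives (4) for the form $\bar y_A-\bar y_B$. If only one is, say $A$, then $B$ is zero just before $\tau$. Hence $c_A(\tau)=0$, and (5) gives (4) for the form $\bar y_A$.

All pairs fusing at $\tau$ must give the same form. So either there is only one pair, or there are two, formed by an active group and its two zero neighbors. In the second case their union $C$ has value zero at $\tau$. It is not active, since $\bar y_C$ would then be a second form satisfying (4). Thus $C$ remains zero just after $\tau$.

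There are finitely many fusion times. Taking $\delta$ smaller than the gaps between them, and than the lengths of the intervals meant by "just before" and "just after," completes the proof. □

**4. Comparison with earlier proofs.** Table 1 lists the ingredients of several proofs that fusions persist.

TABLE 1
*Ingredients of proofs of (A2′) and its variants*

| Source | Ingredients |
|---|---|
| Friedman et al. (2007); Lu (2020) | Subgradient equations, a tridiagonal system, and continuation from one fusion to the next |
| Tibshirani and Taylor (2011) | The dual problem, a boundary lemma based on diagonal dominance, and a translation back to primal jumps |
| Cristoferi (2016) | Continuity of the path, and a case analysis of how each type of group moves |
| Cristoferi et al. (2025), in the continuum | Equivalence with the taut string, stability in $\lambda$, and monotonicity of contact sets |
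| Section 3 | One perturbation of two minimizers |

Related arguments along the path appear in Tibshirani, Hoefling and Tibshirani (2011) for nearly-isotonic regression, and in Bach (2011) for a class of submodular penalties.

The earlier proofs in the table first describe the solution or its dual, and then study how that description varies with $\lambda$. The proof of (A2\*) needs neither step. It never considers a penalty between $\lambda$ and $\mu$, so it does not use continuity of the path, and simultaneous fusions need no attention. The lasso term is absorbed into the loss, so zeros need no separate treatment either. The contribution is the proof: the shrinking of jumps expressed by (3) is already found, in related forms, in Cristoferi (2016) and Cristoferi et al. (2025).

Our proof of (A1\*) is longer than the corresponding paragraph of Friedman et al. (2007). That paragraph asserts that the fusion times are distinct without deriving it, and Example 1 shows that a derivation is needed.

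**5. Discussion.** The proof of (A2\*) applies unchanged to any strictly convex losses $\ell_i:\mathbb R\to\mathbb R$ for which the two minimizers exist. This includes the weighted problems produced by merging groups.

The proof also shows where one dimension is used. An interval anchored at a jump has only one other end, so one saving of $(\mu-\lambda)\varepsilon$ has to cover at most one such cost. A region in a grid can have many boundary edges, and there fused groups can indeed split [Hoefling (2010), Kirisits, Scherzer and Setterqvist (2019)].

## APPENDIX

**A.1. Soft-thresholding.** The other structural result of Friedman et al. (2007), their Proposition 1, describes the dependence on $\lambda_1$. It was not used above, and it already has a short subgradient proof [see also Yu (2013)]. We record that the same exchange proves it too. Let $S(x,t)=\operatorname{sign}(x)(|x|-t)_+$.

PROPOSITION A.1. *Let $P(\beta)=\sum_{i<k}w_{ik}|\beta_i-\beta_k|$ with $w_{ik}\ge0$. Let $a$ minimize $\frac12\|y-\beta\|^2+P(\beta)$, and let $b$ minimize the same function plus $\lambda_1\sum_i|\beta_i|$. Then $b_i=S(a_i,\lambda_1)$ for all $i$.*

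PROOF. Suppose that $I=\{i:b_i>S(a_i,\lambda_1)\}$ is nonempty. Raise $a$ and lower $b$ on $I$ by a small $\varepsilon>0$. If $i\in I$ and $k\notin I$, then $a_i<a_k$ or $b_i>b_k$, because $S(\cdot,\lambda_1)$ is nondecreasing. So one of the two absolute differences shrinks by $\varepsilon$, and $P(a)+P(b)$ does not increase.

For each $i\in I$, the remaining terms of the two objectives change by

$$
h_i(b_i-\varepsilon)-h_i(b_i)+\varepsilon^2/2,\qquad\text{where } h_i(x)=\tfrac12(x-a_i)^2+\lambda_1|x|.
$$

The convex function $h_i$ has its unique minimum at $S(a_i,\lambda_1)<b_i$, so its left derivative at $b_i$ is positive. The change is therefore negative for small $\varepsilon$, contradicting optimality. Hence $b_i\le S(a_i,\lambda_1)$ for all $i$, and negating the data gives the reverse inequality. □

Since $S(S(x,s),t)=S(x,s+t)$ for $s,t\ge0$, thresholding the solution at $\lambda_1$ by $\lambda_1'-\lambda_1$ gives the solution at any $\lambda_1'>\lambda_1$.
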